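# Quantitative Screening for Localized Gaussian Processes of Fractional Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact Gaussian process regression is too expensive for large samples, and a standard remedy lets each observation interact with only $m$ others. For Matérn kernels of smoothness $\nu$ in dimension $d$, pinned at the boundary, a polylogarithmic $m$ is known to suffice when $\nu+d/2$ is an integer. We show that this fails for all other orders, including $\nu=1/2,3/2,5/2$ in the plane, and we find the true rate. On every quasi-uniform design of $N$ points, the best Gaussian approximation with $mN$ nonzero precision entries has Kullback–Leibler error of exact order $Nm^{-3-4\nu/d}$. A Vecchia approximation with explicit conditioning sets attains this order, whereas the usual nearest neighbours give exactly $Nm^{-2-2\nu/d}$. The lower bounds also hold without pinning. For $d\le2$, the threshold on $m$ for vanishing error is the same with and without pinning.

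## 1 Introduction

This paper determines how accurately a Matérn Gaussian process can be replaced by a local model, such as a Vecchia approximation or a nearest neighbour Gaussian process (Vecchia, 1988; Datta et al., 2016). General introductions are Stein (1999), Rasmussen and Williams (2006), and Katzfuss and Guinness (2021). Local models rely on the *screening effect*: given the nearby observations, distant ones carry little further information. Qualitative results on this effect are due to Stein (2002, 2011).

The strongest quantitative results are those of Schäfer, Sullivan and Owhadi (2021), Schäfer, Katzfuss and Owhadi (2021), and Kang et al. (2024). They prove exponential screening, so that conditioning sets of polylogarithmic size reproduce the exact process. Their proofs need the precision operator to be a differential operator, which for Matérn kernels means $\nu+d/2\in\mathbb N$. Schäfer, Sullivan and Owhadi report good numerical accuracy for fractional orders too. To our knowledge, it has remained open whether the guarantees extend to them. A related question is whether nearest neighbours are the right points to condition on. Stein, Chi and Welty (2004) and Gramacy and Apley (2015) found empirically that some distant points can help.

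We answer both questions. For fractional orders, every accurate sparse precision matrix needs polynomially many entries per row, and nearest neighbours lose a further polynomial factor. Section 2.1 collects facts on Matérn processes, and Section 2.2 describes the local approximations. The results are stated and proved in Section 3. Section 4 gives a summary and the limitations.

## 2 Prerequisites

### 2.1 Matérn processes

Fix $d\ge1$ and $\nu,\kappa>0$, and put
$$s:=\nu+d/2,\qquad p:=d+2s,\qquad k:=\lfloor s\rfloor,\qquad \langle y\rangle:=1+|y|.$$
Note that $p>2d\ge d+1$. **Except in Theorem 2.4, $s$ is not an integer.**

The Matérn process $Z$ is the centred Gaussian process on $\mathbb R^d$ with covariance $(2\pi)^{-d}\int e^{i\omega\cdot(x-y)}(\mu^2+|\omega|^2)^{-s}d\omega$, where $\mu=\kappa$. Its reproducing kernel Hilbert space is $H^s=H^s(\mathbb R^d)$ with inner product
$$a(u,v):=\int(\mu^2+|\omega|^2)^s\,\hat u\,\overline{\hat v}\,d\omega$$
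and norm $\|\cdot\|_a$. Let $A$ be the Fourier multiplier with symbol $(\mu^2+|\omega|^2)^s$. For a closed set $S$, put $V(S):=\{g\in H^s:g|_S=0\}$ and $\operatorname{fill}(S):=\sup_{y\in\mathbb R^d}\operatorname{dist}(y,S)$. For $x\notin S$, the conditional variance of $Z(x)$ given $Z|_S$ satisfies
$$\sigma^2(x\mid S)^{-1}=\min\{\|g\|_a^2:\ g\in V(S),\ g(x)=1\}.\tag{1}$$

We often measure lengths in a unit $\ell$. This replaces $\mu$ by $\kappa\ell$ and multiplies $Z$ by a constant, which changes neither variance ratios nor divergences. Our units are bounded above, and all estimates are uniform for $\mu$ in a bounded subset of $(0,\infty)$.

Constants, including those in $\lesssim$ and $\asymp$, may depend on $d,\nu,\kappa$ and on the quantities $\Omega,\gamma,\gamma',\lambda,\iota$ introduced below. They never depend on $N$, $m$, $\rho$ or the particular design.

Cover $\mathbb R^d$ by the open balls $B_z:=B(z,\sqrt d)$, $z\in\mathbb Z^d$. Fix smooth weights $w_z=w_0(\cdot-z)$ with $\sum_zw_z=1$ and $\operatorname{supp}w_z\subset B_z$. Fix also a smooth $b\ge0$ with $b(0)=1$ and support in $B(0,1/2)$, and put $b_y:=b(\cdot-y)$. For $1$-separated points $y$ these bumps have disjoint supports, so comparison with the $H^{k+1}$ norm gives
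$$\Big\|\sum_yc_yb_y\Big\|_a^2\lesssim\sum_yc_y^2.\tag{2}$$

For a ball $B$ let
$$|g|_{s,B}^2:=\sum_{|\alpha|=k}\iint_{B\times B}\frac{|\partial^\alpha g(x)-\partial^\alpha g(y)|^2}{|x-y|^{d+2(s-k)}}\,dx\,dy.$$
The following facts are standard, see McLean (2000, Chapter 3). Part (b) is the fractional Bramble–Hilbert lemma of Dupont and Scott (1980), combined with the Sobolev embedding and scaling.

**Proposition 2.1.** *Let $g\in H^s$.*

*(a) For balls with bounded overlap, $\sum_B|g|_{s,B}^2\lesssim\|g\|_a^2$.*

*(b) For a ball $B$ of radius $r$, there is a polynomial $\pi$ of degree at most $k$ with $\sup_B|g-\pi|\lesssim r^\nu|g|_{s,B}$.*

*(c) $\|w_zg\|_{H^s}\lesssim\|g\|_{L^2(B_z)}+|g|_{s,B_z}$.*

The next lemma follows a classical argument of Duchon (1978).

**Lemma 2.2.** *There is $\theta\in(0,1/2]$ with the following property. If $0<\eta\le\theta R$ and every point of $B(0,2R)$ is within distance $\eta$ of a zero of $g\in H^s$, then*
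$$\|g\|_{L^2(B(0,R))}\lesssim\eta^s\|g\|_a,\qquad |g(y)|\lesssim R^\nu(1+|y|/R)^s\|g\|_a\quad(y\in\mathbb R^d).$$
*In particular, $\|g\|_a\asymp\|g\|_{H^s}$ on $V(S)$ if $\operatorname{fill}(S)\le\lambda$.*

*Proof.* Let $B$ be a ball of radius $r$, and let $B'$ be the concentric ball of radius $r/2$. By equivalence of norms, polynomials of degree at most $k$ satisfy $\sup_B|\pi|+r\sup_B|\nabla\pi|\le C_0\sup_{B'}|\pi|$ for some $C_0\ge1$. Put $\theta:=1/(2C_0)$.

Suppose that every point of $B'$ is within $\theta r$ of a zero of $g$. Then $\sup_{B'}|\pi|$ is at most twice the supremum of $|\pi|$ over the zeros of $g$ in $B$. Applied to the polynomial of Proposition 2.1(b), this gives
$$\sup_B|g|\lesssim r^\nu|g|_{s,B}.\tag{3}$$
Cover $B(0,R)$ with bounded overlap by balls of radius $\eta/\theta$ centred in $B(0,R)$. Squaring (3), integrating and summing proves the first bound. Letting $R\to\infty$ gives the norm equivalence.

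For the second bound, let $\|g\|_a=1$ and let $\pi_j$ be the polynomial for $B(0,2^jR)$. By (3), $|\pi_0|\lesssim R^\nu$ on $B(0,R)$. Moreover, $|\pi_i-\pi_{i-1}|\lesssim(2^iR)^\nu$ on $B(0,2^{i-1}R)$. Since $\max(k,\nu)<s$, we obtain on $B(0,2^jR)$
$$|g|\lesssim\sum_{i=0}^j(2^iR)^\nu\,2^{k(j-i)}\lesssim2^{js}R^\nu.\qquad\square$$

For fractional $s$, the operator $A$ is nonlocal. Its kernel away from the diagonal is
$$G(y):=\frac{(4\pi)^{-d/2}}{\Gamma(-s)}\,|y|^{-p}\int_0^\infty\tau^{-1-p/2}e^{-1/(4\tau)-\mu^2|y|^2\tau}\,d\tau.$$
This function has constant sign. It satisfies $|G(y)|\lesssim|y|^{-p}$ everywhere, and $|G(y)|\gtrsim|y|^{-p}$ as long as $\mu|y|$ is bounded.

**Lemma 2.3.** *If $\varphi\in C_c^\infty$, then $A\varphi=G*\varphi$ outside $\operatorname{supp}\varphi$. If $u,v\in H^s$ are supported in $\bar B_z$ and $\bar B_{z'}$, respectively, then*
$$|a(u,v)|\lesssim\langle z-z'\rangle^{-p}\|u\|_{H^s}\|v\|_{H^s}.\tag{4}$$

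*Proof.* Insert $\xi=\mu^2+|\omega|^2$ into
$$\xi^s=\frac1{\Gamma(-s)}\int_0^\infty\Big(e^{-t\xi}-\sum_{j=0}^k\frac{(-t\xi)^j}{j!}\Big)t^{-1-s}\,dt.$$
The integral of the absolute value is a constant times $\xi^s$, so Fubini's theorem applies. The polynomial terms are differential operators and contribute nothing outside $\operatorname{supp}\varphi$. The exponential term is convolution with $e^{-\mu^2t}(4\pi t)^{-d/2}e^{-|y|^2/(4t)}$, and the substitution $t=|y|^2\tau$ yields $G$.

For $|z-z'|>3\sqrt d$, inequality (4) follows from this formula by mollification. Otherwise it follows from the Cauchy–Schwarz inequality. $\square$

### 2.2 Local approximations and designs

Let $\Omega$ be a bounded Lipschitz domain, and let $E:=\mathbb R^d\setminus\Omega$. A design is a set $X\subset\Omega$ of $N$ sites, where $N$ exceeds a sufficiently large constant. We assume that it is quasi-uniform, that is, for some $h>0$ and a fixed $\gamma$:

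- **(D1)** $\operatorname{dist}(x,(X\setminus\{x\})\cup E)\ge h$ for all $x\in X$.
- **(D2)** $\operatorname{fill}(X\cup E)\le\gamma h$.

Comparing volumes gives $N\asymp h^{-d}$.

For $F\in\{\emptyset,E\}$, let $P^F$ be the centred Gaussian law whose covariance is that of $Z|_X$ given $Z|_F$. We call $P^\emptyset$ the *free* model. It is the ordinary stationary Matérn model. We call $P^E$ the *pinned* model. For integer $s$, its covariance is the Dirichlet Green's function used in the existing theory. The best possible error of a sparse model is
$$\mathcal K^F(m):=\inf\big\{\mathrm{KL}\big(P^F\,\|\,\mathcal N(0,\hat Q^{-1})\big):\ \hat Q\succ0\text{ has at most }mN\text{ nonzero entries}\big\}.$$

A Vecchia approximation uses an ordering $x_1,\dots,x_N$ and conditioning sets $C_i\subset X_{i-1}:=\{x_1,\dots,x_{i-1}\}$. It is the product $\hat P$ of the conditional laws of $Z(x_i)$ given $Z|_{C_i}$ under $P^F$. For $T\subset S$, define the screening loss
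$$\mathcal L(x;T,S):=\log\frac{\sigma^2(x\mid T)}{\sigma^2(x\mid S)}.$$
The chain rule gives
$$\mathrm{KL}(P^F\|\hat P)=\frac12\sum_{i=1}^N\mathcal L(x_i;\,C_i\cup F,\,X_{i-1}\cup F).\tag{5}$$
An entry of the precision matrix of $\hat P$ can be nonzero only if both of its sites lie in one of the sets $C_i\cup\{x_i\}$. The *nearest neighbour rule* takes for $C_i$ the $\min(m,i-1)$ predecessors closest to $x_i$.

In the *maximin ordering* (Guinness, 2018; Schäfer, Sullivan and Owhadi, 2021), $x_i$ maximizes the distance to $X_{i-1}\cup E$. Call this distance $\ell_i$. Then $\ell_1\ge\dots\ge\ell_N\ge h$, and the set $X(r):=\{x_i:\ell_i\ge r\}$ is $r$-separated. Maximality and (D2) give
$$\operatorname{fill}(X_{i-1}\cup E)\le(1+\gamma)\ell_i,\qquad\operatorname{fill}(X(r)\cup E)\le(1+\gamma)r\quad(r\ge h).\tag{6}$$
Some lower bounds use only the following property of an ordering:

- **(O)** $\operatorname{fill}(X_i\cup E)\le\gamma' i^{-1/d}$ for all $i$, with a fixed $\gamma'$.

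Separation implies $\ell_i\lesssim i^{-1/d}$, so the maximin ordering satisfies (O). The same argument covers the variant of this ordering that ignores $E$.

For comparison we recall the known result for integer orders. Our proofs do not use it.

**Theorem 2.4** (Schäfer, Katzfuss and Owhadi, 2021). *Let $s\in\mathbb N$, $F=E$ and $\varepsilon\in(0,1)$. In the maximin ordering, let $C_i$ consist of the predecessors within distance $C\ell_i\log(N/\varepsilon)$ of $x_i$, for a large constant $C$. Then $|C_i|\lesssim\log^d(N/\varepsilon)$ and $\mathrm{KL}(P^E\|\hat P)\le\varepsilon$.*

## 3 Screening in terms of the influence function

All our bounds come from the effect of a single observation on the posterior mean.

**Definition 3.1.** *For a closed set $S$ and $x\notin S$, the influence function $\chi_{x,S}$ is the minimizer in (1). The pair $(x,S)$ is $\lambda$-regular if $\operatorname{dist}(x,S)\ge1/2$ and $\operatorname{fill}(S)\le\lambda$.*

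Shifting the observation at $x$ by $t$ shifts the posterior mean given $Z|_{S\cup\{x\}}$ by $t\chi_{x,S}$. In approximation theory, $\chi_{x,S}$ is called a cardinal function. It is $a$-orthogonal to $V(S\cup\{x\})$.

For closed $T\subset S$, the difference $\chi_{x,S}-\chi_{x,T}$ is therefore the orthogonal projection of $\chi_{x,S}$ onto $V(T\cup\{x\})$. Hence
$$\delta:=\|\chi_{x,S}-\chi_{x,T}\|_a^2=\sup_{0\ne g\in V(T\cup\{x\})}\frac{a(\chi_{x,S},g)^2}{\|g\|_a^2},\qquad
\mathcal L(x;T,S)=-\log\Big(1-\frac{\delta}{\|\chi_{x,S}\|_a^2}\Big).\tag{7}$$
If $\operatorname{dist}(x,S)\ge1/2$, then $\|\chi_{x,S}\|_a\le\|b\|_a\lesssim1$, so $\mathcal L\gtrsim\delta$. For regular pairs, Lemma 2.2 also gives $1=\chi_{x,S}(x)\lesssim\|\chi_{x,S}\|_a$. In that case $\mathcal L\asymp\delta$ whenever $\delta$ is below a small constant.

We need a block version of the theorem on inverse matrices of Jaffard (1990) and Baskakov (1990). We include a short proof to make the uniformity of the constant clear. Its banded step is the argument of Demko, Moss and Smith (1984).

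**Lemma 3.2.** *Let $\mathbf T$ be a bounded self-adjoint operator on a Hilbert sum $\bigoplus_{z\in\mathbb Z^d}\mathcal H_z$. Assume $\mathbf T\succeq\alpha I$ with $\alpha>0$, and $\|\mathbf T_{zz'}\|\le\beta\langle z-z'\rangle^{-p}$. Then $\|(\mathbf T^{-1})_{zz'}\|\le C\langle z-z'\rangle^{-p}$, where $C=C(\alpha,\beta,d,p)$.*

*Proof.* Write $\mathbf T=\mathbf B+\mathbf D$, where $\mathbf B$ keeps the blocks with $|z-z'|\le R$. Schur's test gives $\|\mathbf D\|\le CR^{d-p}$ and $\|\mathbf B\|\le\beta':=\beta\sum_z\langle z\rangle^{-p}$. For large $R$ we thus have $\mathbf B\succeq\alpha I/2$.

In the series $\mathbf B^{-1}=\beta'^{-1}\sum_n(I-\mathbf B/\beta')^n$, the $n$-th term has bandwidth $nR$. The blocks of $\mathbf B^{-1}$ are therefore bounded by $e(z-z')$, where $e(z):=Ce^{-c|z|/R}$ with $C,c$ independent of $R$. The blocks of $\mathbf B^{-1}\mathbf D$ are bounded by $\tau(z-z')$, where
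$$\tau:=e*\big(\beta\langle\cdot\rangle^{-p}1_{|\cdot|>R}\big),\qquad\|\tau\|_{\ell^1}\le CR^{2d-p}.$$
As $p>2d$, we can fix $R$ with $\|\tau\|_{\ell^1}\le1/2$. Then also $\tau\le C\langle\cdot\rangle^{-p}$, because $\langle\cdot\rangle^{-p}*\langle\cdot\rangle^{-p}\lesssim\langle\cdot\rangle^{-p}$.

If $n$ vectors sum to $z$, one of them has length at least $|z|/n$. Thus $\tau^{*n}(z)\le Cn^{p+1}2^{-n}\langle z\rangle^{-p}$. Summing the series $\mathbf T^{-1}=\sum_n(-\mathbf B^{-1}\mathbf D)^n\mathbf B^{-1}$ proves the claim. $\square$

**Theorem 3.3 (Decay).** *Let $(0,S)$ be $\lambda$-regular and $\chi:=\chi_{0,S}$. Then $|\chi(y)|\lesssim\langle y\rangle^{-p}$, and*
$$|a(\chi,v)|\lesssim\langle z\rangle^{-p}\|v\|_{H^s}\qquad\text{whenever }\operatorname{supp}v\subset\bar B_z.$$

On a full lattice, algebraic decay of cardinal functions is known from Fourier analysis (Buhmann, 1990). For scattered sites and integer orders, exponential decay is known (Hangelbroek, Narcowich and Ward, 2010). Bounding an influence function region by region, with weights that sum to one, appears in Dumpert (2019), where the local problems are solved separately. Here they are coupled, and we use a stable subspace decomposition as in Kornhuber, Peterseim and Yserentant (2018).

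*Proof.* Let $V:=V(S\cup\{0\})$. Let $\mathcal H_z$ consist of the functions in $V$ supported in $\bar B_z$, with the $H^s$ inner product. Define
$$\Phi:V\to\bigoplus_z\mathcal H_z,\quad \Phi v:=(w_zv)_z,\qquad\qquad\Sigma:\bigoplus_z\mathcal H_z\to V,\quad \Sigma U:=\sum_zU_z.$$
The map $\Phi$ is bounded by Proposition 2.1. The map $\Sigma$ is bounded by (4) with $\mu=1$ and Schur's test. Moreover, $\Sigma\Phi=I$. Let $\mathbf T$ be the operator of the form
$$t(U,U'):=a(\Sigma U,\Sigma U')+\big(U-\Phi\Sigma U,\ U'-\Phi\Sigma U'\big).$$
By Lemma 2.2,
$$\|U\|\le\|U-\Phi\Sigma U\|+C\|\Sigma U\|_{H^s}\lesssim t(U,U)^{1/2}.$$
The first term of $t$ satisfies (4), and the second is bounded and banded. So Lemma 3.2 applies.

We have $\chi-b\in V$. Put $U:=\Phi(\chi-b)$. Then $U=\Phi\Sigma U$, and the orthogonality of $\chi$ to $V$ gives $t(U,U')=-a(b,\Sigma U')$ for all $U'$. By (4), $\|(\mathbf TU)_z\|\lesssim\langle z\rangle^{-p}$. Lemma 3.2 yields the same bound for $U_z$, and hence
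$$\|w_z\chi\|_{H^s}\lesssim\langle z\rangle^{-p}.$$
The first claim follows from the Sobolev embedding. The second follows from (4) and $a(\chi,v)=\sum_{z'}a(w_{z'}\chi,v)$. $\square$

The decay estimate bounds the cost of discarding or thinning the distant observations.

**Proposition 3.4.** *Let $(0,S)$ be $\lambda$-regular, and let $\rho$ exceed a large constant. Let $T\subset S$ be a closed set containing $S\cap B(0,\rho)$. Let $J\ge0$ be an integer with $2^J\le\theta\rho/(4\lambda)$, and assume for $1\le j\le J$ that*
$$\text{every point of }B(0,2^{j-1}\rho)\text{ is within distance }4^j\lambda\text{ of }T.\tag{8}$$
*Then*
$$\mathcal L(0;T,S)\asymp\|\chi_{0,S}-\chi_{0,T}\|_a^2\lesssim\rho^{-d-4s}+(2^J\rho)^{-d-2s}.$$

In particular, $J=0$ gives the bound $\rho^{-d-2s}$. The largest admissible $J$ has $2^J\asymp\rho$ and gives the bound $\rho^{-d-4s}$.

*Proof.* Condition (8) holds automatically for $j=0$. Put $R_j:=2^{j-2}\rho$, so that $4^j\lambda\le\theta R_j$ for $j\le J$. Let $g\in V(T\cup\{0\})$ with $\|g\|_a=1$. Lemma 2.2 gives
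$$\|g\|_{L^2(B(0,R_j))}\lesssim\begin{cases}4^{js},&j\le J,\\ R_j^{d/2}R_J^\nu\,2^{(j-J)s},&j>J.\end{cases}$$
Write $a(\chi_{0,S},g)=\sum_za(\chi_{0,S},w_zg)$. The terms with $|z|<\rho/8$ vanish, because then $w_zg\in V(S\cup\{0\})$.

Group the other terms into the shells $R_j/4\le|z|<R_j/2$, $j\ge1$. By Theorem 3.3, Proposition 2.1 and the Cauchy–Schwarz inequality, shell $j$ contributes at most a constant times
$$R_j^{-d/2-2s}\big(\|g\|_{L^2(B(0,R_j))}+1\big).$$
Therefore
$$|a(\chi_{0,S},g)|\lesssim\rho^{-d/2-2s}\sum_{j\ge1}2^{-jd/2}+R_J^{-d/2-s}\sum_{j>J}2^{-(j-J)s}.$$
Now apply (7). $\square$

We turn to lower bounds. **Until the end of the proof of Theorem 3.8, lengths are measured in the unit $h$.** Before rescaling, fix a ball $\Omega_0$ whose closure lies in $\Omega$. After rescaling, its radius and its distance to $E$ are of order $N^{1/d}$, and $\mu\asymp N^{-1/d}$.

Let $Y\subset X$ satisfy $\operatorname{fill}(Y\cup E)\le\lambda$. For $y\in Y$, put $\chi_y^F:=\chi_{y,(Y\setminus\{y\})\cup F}$. Removing $y$ leaves a fill distance of at most $4\lambda$, because a location at distance $2\lambda$ from $y$ is within $\lambda$ of another point of the set. So each $\chi_y^E$ belongs to a $4\lambda$-regular pair.

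Let $Q^F$ be the precision matrix of $Z|_Y$ given $Z|_F$. Its quadratic form at a vector $v$ is the least squared norm of a function in $V(F)$ that interpolates $v$. By orthogonality and (2),
$$Q^F_{xy}=a(\chi_x^F,\chi_y^F)=a(\chi_x^F,b_y),\qquad\|Q^F\|_{\rm op}\lesssim1.\tag{9}$$

**Proposition 3.5.** *Let $x\in Y\cap\Omega_0$ satisfy $|\int\chi_x^E|\ge\iota>0$. There are constants $C_1,c_1,c_2>0$ such that the following holds for both choices of $F$ and all $C_1\le\rho\le c_1N^{1/d}$. Put $\mathcal A:=\{y:2\rho<|y-x|<3\rho\}$ and $S:=(Y\setminus\{x\})\cup F$, and let $T\subset Y\setminus\{x\}$.*

*(a) At least $c_2\rho^d$ sites $y\in Y\cap\mathcal A$ satisfy $|Q^F_{xy}|\ge c_2\rho^{-p}$.*

*(b) If $|T|\le c_2\rho^d/2$, then $\mathcal L(x;T\cup F,S)\gtrsim\rho^{-d-4s}$.*

*(c) If $T\cap\mathcal A=\emptyset$, then $\mathcal L(x;T\cup F,S)\gtrsim\rho^{-d-2s}$.*

*Proof.* Translate so that $x=0$. For small $c_1$, the ball $B(0,4\rho)$ has distance $\gtrsim N^{1/d}$ from $E$. Fix a nonzero smooth $\varphi_1$ with values in $[0,1]$ and support in $\{2<|y|<3\}$, and put $\varphi:=\varphi_1(\cdot/\rho)$. Since $\mu\rho\lesssim1$, Fourier scaling and Lemma 2.3 give
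$$\|\varphi\|_a^2\lesssim\rho^{d-2s},\qquad\|\nabla A\varphi\|_\infty\lesssim\rho^{-2s-1},\qquad|A\varphi(0)|\gtrsim\rho^{-2s}.$$
The last inequality is the step that fails for integer $s$.

By Theorem 3.3 and $p>d+1$, we have $\int|y|\,|\chi_0^E(y)|\,dy\lesssim1$. For large $C_1$ it follows that
$$|a(\chi_0^E,\varphi)|=\Big|\int\chi_0^E\,A\varphi\Big|\ge\iota|A\varphi(0)|-C\rho^{-2s-1}\gtrsim\rho^{-2s}.\tag{10}$$
The function $\varphi-\sum_{y\in Y}\varphi(y)b_y$ vanishes on $Y\cup E$. Hence
$$a(\chi_0^E,\varphi)=\sum_{y\in Y\cap\mathcal A}\varphi(y)\,Q^E_{0y}.$$
This sum has $O(\rho^d)$ terms. Each is $O(\rho^{-p})$ by Theorem 3.3, since $b_y$ is supported in some $\bar B_z$. By (10), the sum has size at least $c\rho^{d-p}$. This proves (a) for $F=E$.

For the free model, apply Proposition 3.4 with $J=0$ and a radius of order $N^{1/d}$. It gives
$$\|\chi_y^E-\chi_y^\emptyset\|_a^2\lesssim N^{-p/d}\le c_1^p\rho^{-p}\qquad\text{for }y\in Y\cap B(0,4\rho).$$
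These differences lie in $V(Y)$, which is orthogonal to every $\chi_y^\emptyset$. Thus, for $y\in Y\cap\mathcal A$,
$$|Q^E_{0y}-Q^\emptyset_{0y}|=|a(\chi_0^E-\chi_0^\emptyset,\ \chi_y^E-\chi_y^\emptyset)|\lesssim c_1^p\rho^{-p}.$$
Also $|a(\chi_0^E-\chi_0^\emptyset,\varphi)|\lesssim c_1^{p/2}\rho^{-2s}$. After decreasing $c_1$ and $c_2$, both (a) and (10) hold for $F=\emptyset$ too.

For (b), let $Y'$ be the set of sites from (a) that are not in $T$. Use $g:=\sum_{y\in Y'}\operatorname{sign}(Q^F_{0y})\,b_y$ in (7). By (2) and (9), this gives $\delta\gtrsim|Y'|\rho^{-2p}\gtrsim\rho^{-d-4s}$.

For (c), use $g:=\varphi$ in (7). This gives $\delta\gtrsim\rho^{-4s}/\rho^{d-2s}=\rho^{-d-2s}$. $\square$

It remains to show that many influence functions have an integral bounded away from zero.

**Lemma 3.6.** *There are constants $c,\iota,\lambda>0$ with the following properties.*

*(a) For $Y=X$, at least $cN$ sites $x\in X\cap\Omega_0$ satisfy $|\int\chi_x^E|\ge\iota$.*

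*(b) Under (O), put $S_i:=X_{i-1}\cup E$ and $\chi_i:=\chi_{x_i,S_i}$. At least $cN$ indices $i$ satisfy $x_i\in\Omega_0$, $\operatorname{fill}(S_i)\le\lambda$ and $|\int\chi_i|\ge\iota$.*

*Proof.* Before rescaling, fix a smooth $\psi$ with values in $[0,1]$ that is supported in $\Omega_0$ and equals $1$ on a cube. After rescaling,
$$\|\psi\|_{L^2}^2\asymp N,\qquad\|\psi\|_a\lesssim1,\qquad\|\nabla\psi\|_\infty\lesssim N^{-1/d}.$$
By Theorem 3.3, every regular pair satisfies
$$\Big|\int\chi_{x,S}\Big|\lesssim1,\qquad\int\psi\,\chi_{x,S}=\psi(x)\int\chi_{x,S}+O(N^{-1/d}).\tag{11}$$

(a) Let $\tilde\psi:=\sum_{x\in X}\psi(x)\chi_x^E$. Then $\psi-\tilde\psi$ is the projection of $\psi$ onto $V(X\cup E)$. Lemma 2.2 gives $\|\psi-\tilde\psi\|_{L^2}\lesssim\|\psi\|_a\lesssim1$, so $\int\psi\tilde\psi\gtrsim N$. By (11),
$$\sum_{x\in X}\psi(x)^2\int\chi_x^E\gtrsim N.$$
The terms of this sum are bounded, which proves (a).

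(b) Let $v_i$ be the squared norm of the functional $g\mapsto\int\psi g$ on $(V(S_i),a)$. The orthogonal decomposition $V(S_i)=V(S_{i+1})\oplus\mathbb R\chi_i$ gives, for every index $t$,
$$v_{t+1}-v_{N+1}=\sum_{i>t}\frac{(\int\psi\chi_i)^2}{\|\chi_i\|_a^2}.\tag{12}$$
By Lemma 2.2, $v_{N+1}\le C_2N$.

Let $t:=\lceil\varepsilon N\rceil$. Divide the cube on which $\psi=1$ into at least $2t$ and at most $Ct$ congruent subcubes, of side $r\asymp\varepsilon^{-1/d}$. At least half of them have no point of $X_t$ in their interior. Let $g$ be the sum of the functions $b((\cdot-y)/r)$ over the centres $y$ of these subcubes.

Then $g\in V(S_{t+1})$ and $\int\psi g\gtrsim N$. Since $\mu r\lesssim1$, scaling and (2) give $\|g\|_a^2\lesssim Nr^{-2s}$. Hence $v_{t+1}\gtrsim\varepsilon^{-2s/d}N$, with a constant independent of $\varepsilon$. Fix $\varepsilon$ so that $v_{t+1}\ge2C_2N$.

By (O), all pairs $(x_i,S_i)$ with $i>t$ are $\lambda$-regular for one constant $\lambda$. Now (11) and (12) give $\sum_{i>t}\psi(x_i)^2(\int\chi_i)^2\gtrsim N$. Again the terms are bounded, and the claim follows. $\square$

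We can now give the exact strength of the screening effect for a single prediction.

**Theorem 3.7 (One prediction).** *There are constants $m_0,c>0$ such that the following holds for $m_0\le m\le cN$. For $x\in X$, put $S:=(X\setminus\{x\})\cup E$, and let $T_m$ be the set of the $m$ nearest other sites. Then at least $cN$ sites satisfy*
$$\mathcal L(x;T_m\cup E,S)\asymp m^{-1-2s/d},\qquad\min_{T\subset X\setminus\{x\},\ |T|\le m}\mathcal L(x;T\cup E,S)\asymp m^{-1-4s/d}.$$
*The two upper bounds hold at every site.*

*Proof.* For the lower bounds, take the sites of Lemma 3.6(a) and $\rho:=\Lambda m^{1/d}$ with a large constant $\Lambda$. Then $m\le c_2\rho^d/2$, and $B(x,\rho)$ contains more than $m$ sites by (D2). For small $c$ we also have $\rho\le c_1N^{1/d}$. So Proposition 3.5(b) and (c) apply.

For the upper bounds, take $\rho:=c'm^{1/d}$ with a small constant $c'$. By (D1), $T_m$ contains all other sites in $B(x,\rho)$. Proposition 3.4 with $J=0$ gives the first bound.

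For the second, put $\lambda:=4\gamma+1$ and take the largest admissible $J$. Let $T$ consist of all other sites in $B(x,\rho)$ together with, for each $1\le j\le J$, a maximal $4^j$-separated subset of the other sites in $B(x,2^j\rho)$. Then $T\cup E$ satisfies (8), and $|T|\lesssim\sum_{j=0}^J(\rho/2^j)^d\lesssim\rho^d$. Thus $|T|\le m$ for small $c'$. $\square$

Next we consider the joint law. Part (a) of the following theorem assumes nothing about how the approximation is constructed.

**Theorem 3.8 (Lower bounds).** *Let $F\in\{\emptyset,E\}$ and $1\le m\le cN$, for a small constant $c$.*

*(a) $\mathcal K^F(m)\gtrsim Nm^{-1-4s/d}$.*

*(b) Under (O), every Vecchia approximation with all $|C_i|\le m$ satisfies $\mathrm{KL}(P^F\|\hat P)\gtrsim Nm^{-1-4s/d}$.*

*(c) Under (O), the nearest neighbour rule satisfies $\mathrm{KL}(P^F\|\hat P)\gtrsim Nm^{-1-2s/d}$.*

*Proof.* Put $\rho:=\Lambda m^{1/d}$ with a large constant $\Lambda$. For (b) and (c), take the indices of Lemma 3.6(b). Apply Proposition 3.5 with $Y=X_i$ and $x=x_i$, as in the preceding proof, and sum in (5).

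For (a), let $Q$ be the precision matrix of $P^F$, and put $K:=Q^{-1}$. Let $\hat Q\succ0$ have at most $mN$ nonzero entries. By Lemma 3.6(a) and Proposition 3.5(a), there are $\gtrsim N\rho^d$ pairs $(x,y)$ with $|x-y|<3\rho$ and $|Q_{xy}|\ge c_2\rho^{-p}$. For large $\Lambda$, at least half of them have $\hat Q_{xy}=0$.

Put $M_{xy}:=M_{yx}:=\rho^{-p}\operatorname{sign}Q_{xy}$ on these pairs, and let $M$ vanish elsewhere. With $\|\cdot\|_{\rm HS}$ denoting the Frobenius norm,
$$\operatorname{tr}(\hat QM)=0,\qquad\operatorname{tr}(QM)\ge c_2\|M\|_{\rm HS}^2,\qquad\|M\|_{\rm HS}^2\gtrsim N\rho^{d-2p},\qquad\|M\|_{\rm op}\lesssim\rho^{d-p}\le1.$$
The last bound holds because each row has $O(\rho^d)$ nonzero entries.

Let $\tilde M:=Q^{1/2}MQ^{1/2}$. By (9), $\|t\tilde M\|_{\rm op}\le1/2$ for a small constant $t>0$, so $K_t:=K+tM\succ0$. We use the duality of covariance selection (Dempster, 1972). Since $\operatorname{tr}(\hat QK_t)=\operatorname{tr}(\hat QK)$,
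$$2\,\mathrm{KL}\big(P^F\|\mathcal N(0,\hat Q^{-1})\big)=\big[\operatorname{tr}(\hat QK_t)-N-\log\det(\hat QK_t)\big]+\log\det(I+t\tilde M).$$
The bracket is twice a divergence, so it is nonnegative. As $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, the last term is at least
$$t\operatorname{tr}(QM)-t^2\|Q\|_{\rm op}^2\|M\|_{\rm HS}^2.$$
For a small enough constant $t$, this is $\gtrsim N\rho^{d-2p}=N\rho^{-d-4s}$. $\square$

We return to the original unit of length. To attain the lower bound, use the maximin ordering with the *graded rule*
$$C_i:=\Big\{x_j:\ j<i,\ \ |x_i-x_j|\le\rho\,\min\big(\sqrt{\ell_i\ell_j},\ \rho\ell_i\big)\Big\}.\tag{13}$$
It keeps every predecessor within distance $\rho\ell_i$, and it keeps coarse sites up to larger distances. Level-dependent cut-offs of this kind are familiar from wavelet compression of integral operators (Dahmen, Harbrecht and Schneider, 2006).

Put $N_\partial:=N^{1-1/d}$ for $d\ge2$, and $N_\partial:=\log N$ for $d=1$.

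**Theorem 3.9 (Upper bounds).** *Let $m$ and $\rho$ exceed large constants.*

*(a) With the maximin ordering, the nearest neighbour rule satisfies $\mathrm{KL}(P^E\|\hat P)\lesssim Nm^{-1-2s/d}$.*

*(b) The graded rule has $|C_i|\lesssim\rho^d$ and $O(N\rho^d)$ nonzero precision entries. It satisfies $\mathrm{KL}(P^E\|\hat P)\lesssim N\rho^{-d-4s}$.*

*(c) The free model has a Vecchia approximation with $O(N\rho^d+\rho^2N_\partial^2)$ nonzero precision entries and*
$$\mathrm{KL}(P^\emptyset\|\hat P)\lesssim N\rho^{-d-4s}+N_\partial\,\rho^{1-d-2s}.$$

*Proof.* We treat the $i$-th term of (5) in the unit $\ell_i$, with origin $x_i$. By (6), the pair $(x_i,X_{i-1}\cup E)$ is $\lambda$-regular for $\lambda:=1+\gamma$.

(a) The predecessors are $1$-separated. So the $m$ nearest ones include all those within distance $m^{1/d}/3$. Apply Proposition 3.4 with $J=0$.

(b) The set $C_i$ contains all predecessors within distance $\rho$. Let $j\ge1$ with $2^j\le\theta\rho/(4\lambda)$. By (6), each point of $B(x_i,2^{j-1}\rho)$ is within $4^j\lambda$ of a point of $X(4^j\ell_i)\cup E$. That point is within $2^j\rho$ of $x_i$, so it belongs to $C_i\cup E$. Thus (8) holds up to the largest admissible $J$, and the $i$-th loss is $O(\rho^{-d-4s})$.

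For the counts, work in the original unit. For any point $y$, any $r>0$ and any constant $C$,
$$\#\big\{x_l\in X(r):\ |x_l-y|\le C\rho\min(\sqrt{r\ell_l},\rho r)\big\}\lesssim\rho^d.\tag{14}$$
Indeed, for $2^j\le\rho$, the sites with $4^jr\le\ell_l<4^{j+1}r$ are $4^jr$-separated and lie in a ball of radius $O(2^j\rho r)$. There are $O((\rho/2^j)^d)$ of them. The remaining sites are $\rho^2r$-separated and lie in a ball of radius $C\rho^2r$, so there are $O(1)$ of them. In particular, $|C_i|\lesssim\rho^d$.

Now group the indices by $\ell_i\in[r,2r)$, where $r=h,2h,4h,\dots$. If $x_j,x_l\in C_i\cup\{x_i\}$ and $\ell_j\le\ell_l$, then both sites lie in $X(r)$, and
$$|x_j-x_l|\le4\rho\min(\sqrt{r\ell_l},\rho r).$$
By (14), the group creates $O(|X(r)|\rho^d)=O(r^{-d}\rho^d)$ nonzero entries. Summing over $r$ gives $O(N\rho^d)$.

(c) Put $D_i:=\operatorname{dist}(x_i,E)$. Call $x_i$ a *rim site* if $D_i<2\rho\ell_i$, and a *core site* otherwise. A boundary strip of $\Omega$ of width $u$ has volume $O(u)$. Hence, for $u\ge1$,
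$$\#\{i:\ \ell_i\in[r,2r),\ D_i\le ur\}\lesssim ur^{1-d}.\tag{15}$$
Since $\sum_rr^{1-d}\lesssim N_\partial$, there are $O(\rho N_\partial)$ rim sites.

Place the rim sites first, and condition each on all sites placed before it. This causes no loss and creates $O(\rho^2N_\partial^2)$ entries. Then place the core sites in maximin order. Condition a core site $x_i$ on the set $C_i'$ formed by (13) and the rim sites within distance $\rho\ell_i$.

Any such rim site $x_l$ satisfies $2\rho\ell_l>D_l\ge D_i-\rho\ell_i\ge\rho\ell_i$. So $\ell_l>\ell_i/2$, and therefore $|x_l-x_i|>\ell_i/2$. The count in (b) applies with $X(r/2)$ in place of $X(r)$ and gives $O(N\rho^d)$ further entries.

Let $Y_i$ be the set of predecessors of a core site $x_i$ in the new order. In the unit $\ell_i$, the pair $(x_i,Y_i\cup E)$ is $\lambda$-regular, and $C_i'$ contains all points of $Y_i\cup E$ within distance $\rho$. Take the largest $J\ge0$ with
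$$2^J\le\theta\rho/(4\lambda)\qquad\text{and}\qquad2^J\rho\le D_i/(2\ell_i).$$
For $j\le J$, the points found in (b) cannot lie in $E$. So (8) holds with $T=C_i'$, and Proposition 3.4 gives
$$\mathcal L(x_i;C_i',Y_i)\le\mathcal L(x_i;C_i',Y_i\cup E)\lesssim\rho^{-d-4s}+(\ell_i/D_i)^p.$$
Finally, use (15) with $u=4\rho,8\rho,\dots$. It shows that the sum of $(\ell_i/D_i)^p$ over the core sites is $O(N_\partial\rho^{1-p})$. $\square$

**Corollary 3.10.** *For $m_0\le m\le cN$,*
$$\mathcal K^E(m)\asymp N\,m^{-3-4\nu/d},$$
*while the nearest neighbour rule with the maximin ordering has $\mathrm{KL}(P^E\|\hat P)\asymp N\,m^{-2-2\nu/d}$.*

*Let $N\to\infty$ with $\gamma$ fixed, and let $m=m_N\ge1$. If $F=E$, or if $F=\emptyset$ and $d\le2$, then*
$$\mathcal K^F(m)\to0\quad\Longleftrightarrow\quad m\big/N^{d/(3d+4\nu)}\to\infty.$$
*For $F=\emptyset$ and $d\ge3$, this condition is still necessary. In both models, a Vecchia approximation with bounded divergence needs $\max_i|C_i|\gtrsim N^{d/(6d+8\nu)}$, whatever its ordering.*

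*Proof.* The two rates and the necessity follow from Theorems 3.8 and 3.9, with $s=\nu+d/2$ and $\rho=c'm^{1/d}$ for a small constant $c'$.

For sufficiency, we may decrease $m$ so that $m\le\sqrt N$. The pinned case follows from the first rate. In the free case with $d=2$,
$$\rho^2N_\partial^2=N\rho^2,\qquad N_\partial\rho^{-1-2s}=(N\rho^{-2-4s})^{1/2}\to0.$$
With $d=1$, we have $\rho^2\log^2N\lesssim N\rho$ and $\rho^{-2s}\log N\to0$. In both cases Theorem 3.9(c) gives the claim.

Conditioning sets of size at most $m$ create at most $(m+1)^2N$ precision entries. So the last statement follows from Theorem 3.8(a). $\square$

**Example 3.11.** Take the stationary exponential kernel, $\nu=1/2$, on a quasi-uniform design in the unit square. The divergence of a sparse model can tend to zero if and only if its average number of entries per row grows faster than $N^{1/4}$. With the maximin ordering, the nearest neighbour rule needs $m$ to grow faster than $N^{2/5}$. For $\nu=3/2$ the two exponents are $1/6$ and $2/7$, and for $\nu=5/2$ they are $1/8$ and $2/9$.

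These exponents are small, which is compatible with the good accuracy observed at moderate sample sizes. They nevertheless exclude any analogue of Theorem 2.4.

## 4 Summary

For Matérn kernels of fractional order, the influence of an observation decays like the distance to the power $-2d-2\nu$. This rules out polylogarithmically sparse approximations with bounded divergence. In the pinned model, the optimal error has order $Nm^{-3-4\nu/d}$. The graded rule (13) attains it, and nearest neighbours lose a factor of order $m^{1+2\nu/d}$.

Two gaps remain. Without pinning, we have matched the threshold only for $d\le2$. For orderings that violate (O), our bound is sharp in the number of precision entries, but it leaves a factor of two in the exponent for the size of the conditioning sets.

The results concern the noise-free process on quasi-uniform designs. They do not restrict methods that add latent variables (Bolin and Kirchner, 2020) or condition on linear combinations of observations (Arora and Geoga, 2026). Nor do they restrict methods that aim only to preserve the rate of the prediction error (Xiang et al., 2026).
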